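# Closed-form estimates in relational models with and without the overall effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper asks whether a relational model whose maximum likelihood estimate is a rational function of the data must contain the overall effect. It must under Poisson sampling, but not under multinomial sampling. Among models in which no two cells belong to exactly the same subsets, those with a rational estimate are classified. Their cells are the possible records of a questionnaire whose routing instructions form a cycle, and the overall effect is present exactly when some question is always asked. In all these models the adjustment factor lies between 1/3 and 3. If indistinguishable cells are allowed, the classification holds after they are merged, unless the model has one of two exceptional three-dimensional faces.

## Introduction

Klimova, Rudas and Dobra (2012) introduced relational models, in which the parameter of a cell is a product of effects of the subsets containing it. They showed that a model for probabilities without the overall effect is a curved exponential family, and they derived an explicit estimate for one curved model, concerning pneumonia in calves. That model matrix, however, has an entry equal to 2, so it is not the indicator matrix of a class of subsets. The closed-form examples of Klimova and Kuhn (2022) also have entries greater than 1. The aim of this paper is to find out whether a model generated by subsets can have a closed-form estimate without the overall effect, and to describe the models that do.

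With the overall effect, closed forms are known for decomposable models (Haberman, 1974), and they have been characterized among two-way quasi-independence models (Coons & Sullivant, 2021) and among log-linear models of dimension two (Graf von Bothmer, Ranestad & Sottile, 2010). Duarte et al. (2026) treat families of dimension three and record the general classification as open. For arbitrary models, Huh (2014), building on Kapranov (1991), proved that a rational estimate is a product of powers of linear forms. Duarte, Marigliano and Sturmfels (2021) turned this into a criterion: a matrix of exponents must satisfy a rational identity and a positivity condition. The criterion does not describe the matrices that satisfy it. Here they are found for 0-1 model matrices with distinct columns, in every dimension and with or without the overall effect.

Section 1 defines routing models and computes their estimates. Section 2 recalls the product form and shows that, under Poisson sampling, a closed form forces the overall effect. Section 3 proves that the linear forms in the product are subset sums, unless an exceptional face is present. Section 4 contains the main result: a model in which no two cells lie in the same subsets has a closed-form estimate if and only if it is a routing model. Section 5 bounds the adjustment factor and gives examples. Models with an exceptional face, which necessarily have indistinguishable cells, are not classified.

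## 1 Routing Schemes and Their Relational Models

Let $\mathbf A$ be the indicator matrix of a class of subsets covering a table, and let $R(\mathbf A)$ be its row space, the design space. The relational model consists of the positive vectors of probabilities, or of intensities, whose logarithms lie in $R(\mathbf A)$. It has the *overall effect* if $\mathbf 1\in R(\mathbf A)$.

For positive frequencies $y$ with total $N$, the maximum likelihood estimate (MLE) is the unique member of the model satisfying

$$\mathbf A\hat\lambda=\mathbf Ay\quad\text{(Poisson)},\qquad \mathbf A\hat p=\gamma\,\mathbf Ay/N\ \text{ for some }\gamma>0\quad\text{(multinomial)}.\tag{1}$$

The number $\gamma$ is the *adjustment factor*. With the overall effect, $\gamma=1$ and $\hat\lambda=N\hat p$ (Klimova et al., 2012; Klimova & Rudas, 2015).

A model has a *closed form* if its MLE is a rational function of $y$. Two cells are *twins* if their columns in $\mathbf A$ are equal. A model without twins is *separated*.

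**Definition 1.1.** Consider finitely many disjoint, non-empty finite sets, called *questions*, whose elements are *answers*. Let $q(e)$ be the question containing $e$. Each answer *calls* a set of questions, possibly empty. A *sheet* selects one answer to every question. Its digraph has an arc $q\to q'$ whenever the selected answer to $q$ calls $q'$.

These data form a *routing scheme* if the following conditions hold.

- (R1) The digraph of every sheet has exactly one directed cycle, a loop counting as a cycle. The questions reachable from this cycle are *asked*, and their selected answers form the *record* of the sheet.
- (R2) Every asked question is called by exactly one answer in the record.
- (R3) Every question is asked on some sheet.

The *routing model* has the distinct records as its cells. It is generated by the subsets $S_e$ of records containing $e$.

**Example 1.1.** For the conditional independence model $[Y_1Y_3][Y_2Y_3]$, let the answer $k$ to the question $Y_3$ call $Y_3$ itself and the two questions "$Y_1$ given $k$" and "$Y_2$ given $k$". The loop marks $Y_3$ as the first question.

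**Example 1.2.** Each of three people names one of the other two, and only the resulting cycle is recorded. The five cells are the mutual pairs $12,13,23$ and the two triangles, denoted $+$ and $-$. No person occurs in every record. The model is given by one non-homogeneous odds ratio,

$$\frac{p_+\,p_-}{p_{12}\,p_{13}\,p_{23}}=1 .$$

**Theorem 1.1.** *In a routing model, let $T_e$ be the observed sum over $S_e$, and let $T_q=\sum_{e\in q}T_e$. Under multinomial sampling,*

$$\hat p_a=\prod_{e\in a}\frac{T_e}{T_{q(e)}}.\tag{2}$$

*The overall effect is present if and only if some question is asked on every sheet.*

*Proof.* A sheet containing a record $a$ has record $a$. Hence whether $q$ is asked does not depend on the answer to $q$. In particular, every answer occurs in a record.

Draw the answers independently with probabilities $\pi_e=T_e/T_{q(e)}$. The record then has the distribution (2), which therefore belongs to the model. If $t_q>0$ is the probability that $q$ is asked, then $S_e$ has probability $\pi_et_{q(e)}$.

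Let $M_{qq'}$ be the sum of $\pi_e$ over the answers $e\in q$ that call $q'$. By (R2), both $(t_q)$ and $(T_q)$ are positive left eigenvectors of $M$ with eigenvalue 1, so the spectral radius of $M$ is 1. Two disjoint cycles in the digraph of $M$ could be placed on one sheet, contrary to (R1). Thus only one strong component contains a cycle, and the eigenvalue 1 is simple by the Perron–Frobenius theorem. So $(t_q)$ is proportional to $(T_q)$, which gives (1).

If $q$ is always asked, the subsets $S_e$, $e\in q$, partition the table, and the overall effect is present. Conversely, suppose it is present and there are at least two cells. Then $\mathbf A\hat p=\mathbf Ay/N$ has a pole along $N=0$. By (2), some $T_q$ is proportional to $N$, so $q$ is always asked. The case of one cell is trivial. ∎

The ratios in (2) have the form of the usual estimates of transition probabilities (Anderson & Goodman, 1957). The records partition the set of sheets into subcubes. For Example 1.2, this is the familiar five-part partition of $\{0,1\}^3$ that does not come from a decision tree (cf. Filmus et al., 2023).

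**Example 1.2 (Revisited).** Put $T_1=N-y_{23}$, $T_2=N-y_{13}$ and $T_3=N-y_{12}$. Then

$$\hat p_{12}=\frac{(y_{12}+y_+)(y_{12}+y_-)}{T_1T_2},\qquad 
\hat p_\pm=\frac{(y_{12}+y_\pm)(y_{13}+y_\pm)(y_{23}+y_\pm)}{T_1T_2T_3},$$

and similarly for the other two pairs. This is a closed form without the overall effect.

## 2 Product Form of the Estimates: Poisson vs Multinomial Sampling

A *configuration* is a finite set of non-zero, non-negative integer vectors $a$, called cells, with weights $c_a>0$. Let $V$ be their span, $J=\dim V$, and $C$ the cone they generate. The associated model is $\delta_a=c_a\exp\beta(a)$, where $\beta$ is a linear form on $V$. For probabilities, $\sum\delta_a=1$ is required.

A relational model gives a configuration when twins are merged, each weight being the number of merged cells. Merging does not affect the existence of a closed form.

The MLE is a function of $T=\sum y_aa$ in the interior of $C$. By convexity, it is again characterized by $\sum\hat\lambda_aa=T$ or by

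$$\sum\hat p_a=1,\qquad \sum\hat p_a\,a=\rho T\ \text{ for some }\rho>0.\tag{3}$$

In both cases $\hat\beta(T)$ is the gradient of the maximized log-likelihood, so its Jacobian is symmetric. For probabilities, the next lemma is the theorem of Kapranov (1991) and Huh (2014). A proof covering both sampling schemes is included.

**Lemma 2.1.** *If the MLE has a closed form, then*

$$\hat\delta_a=\kappa_a\prod_{b\in\mathcal B}\bigl(b(T)+k_b\bigr)^{b(a)},$$

*where $\kappa_a$ and $k_b$ are constants, the $b$ are non-zero linear forms with integer values on the cells, and the functions $b+k_b$ are pairwise non-proportional. For probabilities, all $k_b=0$, $\sum b=0$, and each $b$ is either non-negative or non-positive on $C$.*

*Proof.* Let $g$ be an irreducible complex polynomial occurring in some $\hat\delta_a$. The orders of the $\hat\delta_a$ along $g$ respect the linear relations among the cells, so they are the values of a linear form $b_g$. Thus $d\hat\beta=\sum_g b_g\,dg/g$.

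Symmetry of the Jacobian gives $\sum_g b_g\wedge dg/g=0$. Hence $g$ divides the coefficients of $b_g\wedge dg$. These have smaller degree than $g$, so they vanish. Therefore $g$ is a polynomial in $b_g(T)$ and, being irreducible, is a multiple of $b_g(T)+k_g$.

For probabilities, the MLE is homogeneous of degree zero, which gives $k_g=0$ and $\sum b_g=0$. It is finite and positive in the interior of $C$, so no hyperplane $b_g=0$ meets that interior. ∎

**Theorem 2.2.** *A model for intensities has a closed form if and only if it has the overall effect and the corresponding model for probabilities has a closed form. This holds for every configuration.*

*Proof.* With the overall effect $\hat\lambda=N\hat p$, so it suffices to show that a closed form implies the overall effect. The likelihood equations and Lemma 2.1 give

$$d\sum_a\hat\lambda_a=\sum_b b(T)\,\frac{db}{b+k_b}=\sum_b db-\sum_b k_b\,\frac{db}{b+k_b}.$$

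The differential of a rational function has no residues, so every $k_b$ is zero. Then $\hat\lambda_a(tT)=t^{n(a)}\hat\lambda_a(T)$, where $n=\sum b$. All terms of $\sum\hat\lambda_aa=T$ are non-negative and non-zero, so $n(a)=1$ for every cell. ∎

From now on the model is for probabilities and has a closed form, and (3) is used as an identity of rational functions. For a face $G$ of $C$, put

$$\mathcal B_G=\{b\in\mathcal B: b|_G=0\},\qquad n_G=\sum_{b\in\mathcal B_G}b .$$

A face *covers* $G$ if it contains $G$ and has dimension $\dim G+1$. With the overall effect, part (i) below is known (Coons & Sullivant, 2021).

**Lemma 2.3.** *Let $J\ge2$, and let $G$ be a face other than $\{0\}$ and $C$.*

*(i) The cells in $G$ form a configuration with a closed form, which is the limit of $\hat p$. Its linear forms are obtained by restricting $\mathcal B$, adding proportional restrictions, and discarding zeros.*

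*(ii) One has $n_G(x)\ge1$ for every cell $x\notin G$. There are non-zero constants $\kappa'_x$ such that, identically in $U$,*

$$\sum_{x:\,n_G(x)=1}\kappa'_x\prod_{b\in\mathcal B_G}b(U)^{b(x)}\;x\;\equiv\;U\pmod{\operatorname{span}G}.\tag{4}$$

*(iii) Every face covering $G$ contains a cell with $n_G(x)=1$.*

*(iv) The members of $\mathcal B$ that are non-negative on $C$ are exactly the forms $n_F$ of the facets $F$.*

*Proof.* Take $T=T_0+\varepsilon U$, with $T_0$ in the relative interior of $G$ and $U$ in the interior of $C$. As $\varepsilon\to0$,

$$\hat p_x=\varepsilon^{n_G(x)}(p_x^*+o(1)),\qquad p^*_x>0.$$

Summing the coordinates in (3) shows that $\rho$ stays between two positive constants. Applying to (3) a non-negative form whose zero set in $C$ is $G$ shows that $\hat p_x=O(\varepsilon)$ for $x\notin G$. Hence $n_G(x)\ge1$ for these cells.

The limits $p_x^*$, $x\in G$, satisfy (3) for the face, which proves (i). The limit of $\rho$ does not depend on $U$, and the terms of order $\varepsilon$ in (3), taken modulo $\operatorname{span}G$, give (4). The coefficients in (4) are positive for interior $U$. So the cells with $n_G=1$ generate $C$ modulo $\operatorname{span}G$, which proves (iii).

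For a facet $F$, the set $\mathcal B_F$ is a single form, and it is non-negative by (ii). Now let $b\ge0$ have a zero face $G$ of codimension at least 2. Evaluate at a generic point of the hyperplane $b=0$. If $G\ne\{0\}$, the left side of (4) vanishes there and the right side does not. If $G=\{0\}$, all $\hat p_x$ vanish there, although their sum is 1. This proves (iv). ∎

## 3 Reduction to Subset Sums

**Definition 3.1.** A configuration is *plain* if every face of dimension at most 3 either has linearly independent cells or carries the model of independence in a $2\times2$ table. A three-dimensional face is *exceptional* if, in suitable multiplicative parameters, the probabilities of its cells are the terms of

$$us+ut+st+2ust\qquad\text{or}\qquad 2u+us+ut+st .$$

**Lemma 3.1.** *A configuration of 0-1 vectors with a closed form is plain or has an exceptional face. If all weights equal 1, it is plain.*

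*Proof.* By Lemma 2.3(i), assume that $J\le3$ and that the cells are dependent. Keep $J$ independent coordinates, so that the cells are distinct square-free monomials.

The following test will be used. Suppose the normalizing equation reads $u=R(s)$. The likelihood equation is then $-sR'(s)/R(s)=T_s/T_u$. If $\hat s$ is rational in the data, the left side has degree one. So $R$ has at most one zero or pole other than $0$ and $\infty$.

The test also applies to a model symmetric in $s$ and $t$. For data with $T_s=T_t$ one has $\hat s=\hat t$, and $T_s$ is replaced by $2T_s$. In every case below, $s$ and $t$ are Laurent monomials in the cell probabilities, so their estimates are rational.

For $J=2$, rescaling gives $u+s+c\,us=1$, and $R=(1-s)/(1+cs)$ fails the test. Hence no two-dimensional face contains three cells.

For $J=3$, this excludes any configuration containing two variables and their product. It also excludes any configuration of four cells of which one is the product of two others. Sort the remaining configurations by how many of $u,s,t$ are cells. The configuration $\{s,t,us,ut\}$ is equivalent to the first row below. Up to permuting and rescaling the variables, six cases remain.

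| Sum of cell probabilities | $R(s)$ for $t=s$ | Test passed |
|---|---|---|
| $u+us+ut+c\,ust$ | $1/(1+2s+cs^2)$ | only if $c=1$ |
| $u+s+t+c\,ust$ | $(1-2s)/(1+cs^2)$ | never |
| $us+ut+st+c\,ust$ | $(1-s^2)/(2s+cs^2)$ | only if $c=2$ |
| $cu+us+ut+st$ | $(1-s^2)/(c+2s)$ | only if $c=2$ |
| $cu+us+ut+st+c'ust$ | $(1-s^2)/(c+2s+c's^2)$ | never |
| $s+t+c\,us+ut+c'ust$ | (treated below) | |

In the last case, $u=(1-s-t)/(cs+t+c'st)$. A closed form would make the map

$$(s,t)\mapsto[T_u:T_s:T_t]=[\,1:-s\,\partial_s\log u:-t\,\partial_t\log u\,]$$

birational. On the curve $1-s-t=0$ this map is $[0:s:t]$, and on the curve $cs+t+c'st=0$ it is $[0:t:cs]$. Both curves dominate the line $T_u=0$, which is impossible for a birational map.

The surviving cases are independence and the two exceptional faces. In the third and fourth rows, unit weights give $c=1$. ∎

**Theorem 3.2.** *Let a plain configuration with $J\ge2$ have a closed form. Then every cell spans an extreme ray of $C$. The set $\mathcal B$ consists of the facet forms $\ell_e$, $e\in E$, and of forms $-\alpha_vm_v$ with positive integers $\alpha_v$, where all $\ell_e$ and $m_v$ take only the values 0 and 1 on the cells. Moreover,*

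$$\hat p_a=\prod_e\ell_e(T)^{\ell_e(a)}\Big/\prod_v m_v(T)^{\alpha_vm_v(a)},\qquad |E|-\sum_v\alpha_v=J-1.\tag{5}$$

*For a face $G\ne\{0\}$, one has $n_G(a)=1$ whenever $a\notin G$ lies in a face covering $G$. Also, the number of $\ell_e$ vanishing on $G$, minus the sum of $\alpha_v$ over the $m_v$ vanishing on $G$, is $J-\dim G$.*

*Proof.* Call a cell extreme if it spans an extreme ray. On faces of dimension at most 3 the model is saturated or is independence, so there the linear forms are multiples of 0-1 valued forms. In particular, the theorem holds for $J\le3$. Let $J>3$.

*Step 1: each $b\in\mathcal B$ is constant on the extreme cells where it is non-zero.*

The extreme rays outside a face are connected through two-dimensional faces. So it suffices to consider a two-dimensional face $G$, with cells $a$ and $a'$. Suppose some form has distinct non-zero values on them. It then vanishes at $T_0=\sigma a+(1-\sigma)a'$ for a real $\sigma\ne0,1$.

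Let $\mathcal K$ be the non-empty set of members of $\mathcal B$ that vanish at $T_0$ but not on $G$. On any face covering $G$, their sum is the sum of the forms of that face with the same property, by Lemma 2.3(i). A three-dimensional face has no such forms. Since the faces covering $G$ span $V$, the sum of $\mathcal K$ is zero.

Now put $T=T_0+\varepsilon U$ with $U$ generic. Then $\hat p_x$ has order $\varepsilon^{n_G(x)}$, so it tends to zero for $x\notin G$. By (3), $\hat p_a\to\sigma$. But this limit is a non-zero constant times $\prod_{b\in\mathcal K}b(U)^{b(a)}$. All the exponents are non-zero and the forms are pairwise non-proportional, so the limit depends on $U$. This is a contradiction.

*Step 2: $n_G(a)=1$ if $G\ne\{0\}$ and $a\notin G$ is an extreme cell in a face $G'$ covering $G$.*

If $\dim G\le2$, all cells of $G'$ outside $G$ are congruent modulo $\operatorname{span}G$, and Lemma 2.3(iii) applies.

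For larger $G$, use induction on the dimension. Choose a face $H\subset G$ with $\dim H=\dim G-2$. Modulo $\operatorname{span}H$, the face $G'$ is a cone over a polygon. Its vertices are represented by extreme cells, on which $n_H=1$. Let $G$ correspond to the edge $a_2a_3$, and let $a_1$ be the other neighbour of $a_2$. By Step 1, it suffices to show that $n_G(a_1)=1$.

For $S\subseteq\{1,2,3\}$, let $\mu_S$ be the sum of $b(a_1)$ over the $b\in\mathcal B_H$ with $\{i:b(a_i)\ne0\}=S$. Then $n_G(a_1)=\mu_1$. The induction hypothesis at the vertex $a_2$ gives $\mu_1+\mu_{13}=1$.

A form counted in $\mu_{13}$ has constant sign and vanishes at only one vertex. By Step 1 it is constant on the other vertices, so these are collinear. Hence $\mu_{13}=0$, and the claim follows, unless the polygon is a triangle.

For a triangle, the induction hypothesis at $a_3$ and at $H$ gives

$$\mu_1+\mu_{12}=1,\qquad \mu_1+\mu_{12}+\mu_{13}+\mu_{123}=1.$$

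Therefore $\mu_1=1+\mu_{123}$. Lemma 2.3(i) and (iv), applied to $G'$, give $\mu_{123}\le0$, while (ii) gives $\mu_1\ge1$. So $\mu_1=1$.

*Step 3: counting.*

By Steps 1 and 2 and Lemma 2.3(iv), the forms are as stated on the extreme cells. Assign the value 1 to $\ell_e$ and the value $-\alpha_v$ to $-\alpha_vm_v$.

Take a maximal chain of non-zero faces. By Step 2, the forms vanishing on one member of the chain but not on the next have total value 1. The forms not vanishing on the first member have total value 0, because $\sum b=0$. This proves both counting formulas.

*Step 4: all cells are extreme.*

By induction on $J$, every non-extreme cell is interior to $C$. Put $D=\prod m_v^{\alpha_v}$. Then

$$D\sum_{x\text{ non-extreme}}\hat p_x=D\Bigl(1-\sum_{a\text{ extreme}}\hat p_a\Bigr).$$

The right side is a polynomial of degree at most $\sum\alpha_v<|E|$. The left side vanishes on each of the $|E|$ hyperplanes $\ell_e=0$. So both sides are zero. Since every $\hat p_x$ is positive in the interior of $C$, there is no non-extreme cell.

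Finally, $\hat p_a\to1$ as $T\to a$, by Lemma 2.3(i). This determines the constants in (5). ∎

## 4 Classification of the Models with a Closed Form

Keep the assumptions of Theorem 3.2. Call the elements of $E$ *answers*, the indices $v$ *nodes*, and both *items*. An item is *active* in a cell if its form equals 1 there. Let $E_G$ be the set of answers whose forms vanish on $G$.

A *port* of $v$ will be a set $P\subseteq E$ with $m_v=\sum_{e\in P}\ell_e$. If $v$ is given $\alpha_v+1$ ports, its *port equations* are the $\alpha_v$ equations stating that $\sum_{e\in P}U_e$ is the same for all of them.

Ports define a graph on the items active in a cell. Each port of an active node contains exactly one active answer, and it gives a link from the node to that answer. For a connected component $K$,

$$\chi(K):=\#\{\text{answers in }K\}-\sum_{v\in K}\alpha_v=\#\text{vertices}-\#\text{links}\le1.\tag{6}$$

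**Lemma 4.1.** *Each node can be given a list of $\alpha_v+1$ ports, with repetition allowed, so that the following holds for every face $G\ne C$. The image of $V$ in $\mathbb R^{E_G}$ under the forms $\ell_e$ is the solution space of the port equations of the nodes vanishing on $G$.*

*Proof.* Use descending induction on $G$. The claim is trivial for a facet, so let $G$ have codimension at least 2.

Let $\bar V$ be the image of $V$, and let $\bar C$ be its non-negative part, which is the image of $C$. The extreme rays of $\bar C$ are spanned by 0-1 vectors, called *atoms*. These are the images of the cells outside $G$ in the faces covering $G$. Two atoms are *adjacent* if they span a face of $\bar C$.

Call an item *old* if its zero face strictly contains $G$. The old nodes already have ports. Let $W\supseteq\bar V$ be the solution space of their equations. For an atom $a$, let $\Gamma(a)$ be the graph on its active old items. Each component of $\Gamma(a)$ is identified with the indicator vector of its answers, which lies in $W$.

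*Step 1: the number of components.*

Let $a$ come from the covering face $G'$. By induction, every $U\in W$ agrees on $E_{G'}$ with an element of $\bar V$. The difference is supported on $a$ and satisfies the old port equations, so it is a linear combination of components of $\Gamma(a)$. The only such combinations in $\bar V$ are the multiples of $a$.

Thus $\Gamma(a)$ has $r=1+\dim(W/\bar V)$ components. Their classes span $W/\bar V$, and the only relation among these classes is that their sum is zero. In particular, they are distinct and non-zero if $r\ge2$.

*Step 2: colours.*

Let $a$ and $a'$ be adjacent. The set $X'$ of items active in $a'$ but not in $a$ is the set of active items of an atom for $G'$. It is connected. Indeed, by induction its components lie in the cone for $G'$, and they sum to a vector on an extreme ray. Also $\chi(X')=n_{G'}(a')=1$. The same holds for the set $X$ of items active in $a$ but not in $a'$.

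A link between $X$ and the common items joins a common node to an answer in $X$. The same port joins that node to an answer in $X'$, and conversely. So $X$ and $X'$ are attached to the same common nodes.

Consequently, passing from $a$ to $a'$ changes only one component, and changes it by $a'-a\in\bar V$. Its class in $W/\bar V$ and its value of $\chi$ are preserved. The components of all atoms can therefore be coloured $1,\dots,r$ according to their classes, and those of colour $k$ have a common value $\chi_k\le1$.

The atoms in which a given item is active are connected under adjacency. Hence every old item has a well-defined colour, and the answers in a port have the colour of its node. It follows that $W=W_1\oplus\dots\oplus W_r$, where $W_k$ is spanned by the components of colour $k$.

If $r\ge2$, the map $W_k\to W/\bar V$ has rank one. It defines a linear form $N_k$ on $W_k$ that equals 1 on these components, and Step 1 gives

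$$\bar V=\{U\in W: N_1(U)=\dots=N_r(U)\}.\tag{7}$$

The common value in (7) is 1 on every atom.

Suppose $G=\{0\}$ and the overall effect is absent. Then $r=1$, and no node is active in all cells, so the claim is proved.

Suppose $G=\{0\}$ and the overall effect is present. Let $N$ be the form equal to 1 on all cells. For the rest of the proof, adjoin $N$ to $\mathcal B_G$, adding it to any multiple of $N$ already there. Then $n_G=N$, and (4) holds because $\sum N(U)\hat p_a(U)\,a=U$.

In all remaining cases, therefore, (4) holds and $n_G=1$ on the atoms. If $r=1$, put $N_1=n_G$.

*Step 3: the new node.*

Apart from the forms of the old items, $\mathcal B_G$ contains at most one form. Write it as $\mu n_G$, with $\mu=0$ if there is none. On $\bar V$, the forms of colour $k$ sum to $\chi_kn_G$. Thus $\mu+\sum\chi_k=1$.

Fix $k$. Each item of colour $k$ is active in some atom and inactive in another, so its form is not proportional to $N_k$. Choose a generic $U^*\in W_k$ with $N_k(U^*)=0$. For every $l$, choose a generic $U_l\in W_l$ with $N_l(U_l)=1$.

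Evaluate (4) at $U=U^*+\varepsilon\sum_lU_l\in\bar V$. Every coefficient on the left has order

$$\varepsilon^{\,\mu+\sum_{l\ne k}\chi_l}=\varepsilon^{\,1-\chi_k},$$

while the right side tends to $U^*\neq0$. Hence $\chi_k\ge1$, and so $\chi_k=1$ for all $k$ and $\mu=1-r$.

For $G\ne\{0\}$, this means that there is a new node exactly when $r\ge2$. It has $m_v=n_G$ and $\alpha_v=r-1$. For $G=\{0\}$, the original set $\mathcal B$ contains $-rN$, so there is a new node with $\alpha_v=r$.

*Step 4: its ports.*

By (7), the section $n_G=1$ of $\bar C$ is the product of the polytopes

$$Q_k=\{U\in W_k:U\ge0,\ N_k(U)=1\}.$$

Choose a maximal set $P_k$ of answers of colour $k$, no two of which are active in the same atom. The form $N_k-\sum_{e\in P_k}\ell_e$ is non-negative on $Q_k$ and vanishes on a non-empty face. If that face were proper, some $\ell_e$ of colour $k$ would vanish on it, and $e$ could be added to $P_k$. Hence $N_k=\sum_{e\in P_k}\ell_e$.

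Give the new node the ports $P_1,\dots,P_r$, listing $P_1$ twice if $G=\{0\}$. Its port equations are (7). ∎

**Theorem 4.2.**

*(i) A separated relational model for probabilities has a closed form if and only if it is a routing model.*

*(ii) A relational model for probabilities that has no exceptional face has a closed form if and only if merging its twins gives a routing model.*

*Proof.* Sufficiency is Theorem 1.1. For necessity, Lemma 3.1 shows that the configuration is plain in both cases. If $J=1$ there is one cell, which is the record of a single answer calling its own question. Let $J\ge2$.

By Lemma 4.1, $C$ is the set of non-negative solutions of the port equations in $\mathbb R^E$. Every cell $a$ spans an extreme ray, so the graph $\Gamma(a)$ on all its active items is connected. Since $\sum b(a)=0$, formula (6) shows that it has as many links as vertices. It therefore has exactly one cycle, which may consist of two parallel links.

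*Step 1: a dependency among the port equations.*

There are $\sum\alpha_v$ port equations. By (5), their rank is $|E|-J=\sum\alpha_v-1$. So there are numbers $z_P$, not all zero, that sum to zero over the ports of each node and over the ports containing each answer.

Fix a cell $a$ and let $G$ be its ray. The equations of the nodes inactive in $a$ cut out a space of dimension $J-1$ in $\mathbb R^{E_G}$. By the last statement of Theorem 3.2, there are $|E_G|-(J-1)$ of them, so they are independent. Hence $z$ is non-zero on some link of $\Gamma(a)$.

The values of $z$ sum to zero at every vertex of $\Gamma(a)$. Removing leaves repeatedly shows that $z$ vanishes off the cycle. On the cycle it is non-zero and alternates in sign.

*Step 2: orientation.*

Direct the positive links from node to answer and the negative links from answer to node. Direct the other links away from the cycle. Every vertex of $\Gamma(a)$ then has exactly one incoming link.

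The direction of a port does not depend on the cell. This is clear if $z_P\ne0$. Suppose a port with $z_P=0$ has opposite directions in two cells. Remove its link in each graph and keep the side without the cycle. This gives two trees, one containing the node of $P$ and the other containing an answer in $P$. Join disjoint copies of them by a link labelled $P$.

In the resulting tree, every copy of a node has one link for each of its ports, and every copy of an answer has one link for each port containing it. The vector $U$ counting the copies of the answers thus satisfies all port equations, so $U\in V$. By the count in (6), $\sum_b b(U)=1$. This contradicts $\sum b=0$.

Each node therefore has one incoming port and $\alpha_v$ outgoing ports, and each answer belongs to exactly one outgoing port. Take the outgoing ports as the questions. Let an answer call the outgoing ports of every node whose incoming port contains it. The port equations now say that each question is answered as often as it is called, and (5) becomes (2).

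*Step 3: the conditions (R1)–(R3).*

Call a question *core* if its value of $z$ is positive. Regard a cell as its set of active answers. In a cell, every answered question is called exactly once, the core questions form one directed cycle, and the other answered questions form trees directed away from it. Every answer occurs in a cell. Hence an answer to a core question calls exactly one core question, and any other answer calls none.

There is no cycle of calls among the non-core questions. Suppose there were one. For every further call made by its answers, attach a finite tree of non-core answers, taken from a cell in which the called question is answered. The result is a non-zero point of $C$ with no core answer. This is impossible, because the cells generate $C$ and each has a core answer.

Now take any sheet. Its digraph has a cycle, and every cycle consists of core questions. Start from any one cycle and follow the remaining calls according to the sheet, counting answers with multiplicity. The process ends and gives a point of $C$ supported on the sheet, whose core answers are those of the cycle. So for each of its cycles, the sheet contains a cell with that cycle.

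Draw a sheet with independent answers of probabilities $T_e/T_{q(e)}>0$. By (2), the expected number of cells it contains is $\sum\hat p_a=1$. Every sheet contains at least one cell, so it contains exactly one. It therefore has exactly one cycle, and that cell is its record.

This proves (R1) and (R2). Every cell extends to a sheet, so the cells are exactly the records, and (R3) holds. The forms $\ell_e$ span the linear forms on $V$, so the design spaces agree. Finally, every member of the model is an MLE, so (2) identifies the model with the routing model. ∎

**Corollary 4.3.** *A separated relational model for intensities has a closed form if and only if it is generated by a routing scheme in which some question is always asked.*

*Proof.* Combine Theorems 1.1, 2.2 and 4.2. ∎

## 5 Applications

In general the adjustment factor can be arbitrarily small. Take as cells the non-empty subsets of $k$ features, with one effect for each feature, and let all frequencies be equal. Each feature has observed proportion above $1/2$, but its fitted probability is $2-2^{1-1/k}$, which tends to zero. A closed form rules out this behaviour in separated models.

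**Corollary 5.1.** *If a separated relational model for probabilities has a closed form, its design space contains a vector with all entries in $\{1,2,3\}$. Consequently, $1/3\le\gamma\le3$ for all positive data.*

*Proof.* McCuaig (1993) proved that a digraph without two vertex-disjoint directed cycles has a set of at most three vertices meeting every directed cycle. Apply this to the digraph of all possible calls. For each record, let $w$ count how many of these questions are asked. Then $w\in R(\mathbf A)$ and $1\le w\le3$. By (1), $\gamma$ is the ratio of the fitted mean of $w$ to its observed mean. ∎

The next example shows that closed forms without the overall effect occur with arbitrarily many degrees of freedom.

**Example 5.1.** Seat an odd number $n\ge3$ of people around a circle, and let each name the next person or the next but one. Every cycle contains more than half of the people, so any two cycles meet, and this is a routing scheme. Every person is missed by some cycle, so the overall effect is absent.

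The cells are the $L_n$ cycles that wind once around the circle, where $L_n$ is the Lucas number, and a single cycle $*$ that winds twice. The design space has dimension $n+1$, so there are $L_n-n$ degrees of freedom. The winding number belongs to the design space, and therefore

$$\gamma=\frac{1+\hat p_*}{1+y_*/N}.$$

For $n=3$ this is Example 1.2.

The last example shows that the exception in Theorem 4.2(ii) cannot be removed.

**Example 5.2.** In Example 1.2, impose either $p_+=p_-$ or $p_{12}=p_{13}$. Both submodels are relational. Their cell probabilities $(p_{12},p_{13},p_{23},p_+,p_-)$ are

$$(us,\ ut,\ st,\ ust,\ ust)\qquad\text{and}\qquad(u,\ u,\ st,\ us,\ ut).$$

In each case, the MLE is obtained by replacing the two tied frequencies by their average in the formulas of Example 1.2. Indeed, the resulting estimate satisfies the tie, and the likelihood of the submodel depends on the two frequencies only through their sum.

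Merging the twins gives the two exceptional configurations. Each fixes a generalized odds ratio at 4 rather than at 1, so neither is a routing model.
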